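# Three Colors Versus $n^{1-\varepsilon}$: Hardness of Making a Graph Partly Observable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node-colored directed graph is partly observable if the colors seen along any walk reveal the current node at bounded intervals. It is partly *a posteriori* observable if every sufficiently long color sequence reveals some earlier node. Chilenski et al. proposed studying the fewest colors that give a graph such properties, and proved that obtaining the second one by inserting indicator nodes is NP-complete. This paper proves polynomial hardness gaps for these problems, for every fixed $\varepsilon>0$ and for strongly connected graphs with $n$ nodes. It is NP-hard to distinguish graphs that three colors make partly observable from graphs that need more than $n^{1-\varepsilon}$. The exponent is optimal. For partial *a posteriori* observability, it is NP-hard to distinguish two colors from more than $n^{1/3-\varepsilon}$. When indicator nodes may be inserted in a prescribed set of edges, it is NP-hard to distinguish instances where one indicator color suffices from instances that need more than $n^{1-\varepsilon}$. This exponent is also optimal.

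## 1 Introduction

Suppose that an agent walks on a known directed graph, and that an observer is told only the color of each node visited. The designer of the system would like the observer to recover the agent's position from time to time. Giving every node its own color achieves this. But each color stands for a distinguishable signal, so the designer wants to use few of them.

Chilenski et al. [1] organized the guarantees that a coloring can offer into a taxonomy. For each property $p$ in it they proposed a *$p$-observability number*, the fewest colors that achieve $p$, and sketched a connection with the chromatic number. They also proved that one way of repairing a given coloring, by inserting indicator nodes, leads to an NP-complete problem. They noted that the difficulty disappears when indicator colors are unlimited.

These results leave room for good approximation algorithms, especially for graphs that need very few colors. For example, a 3-colorable graph can be properly colored with $O(\sqrt n)$ colors in polynomial time [8]. We show that partial observability admits no such algorithm unless P = NP. Even when three colors are known to suffice, the trivial bound of $n$ colors cannot be improved by any fixed power of $n$. Table 1 lists our results.

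**Table 1. Cases that are NP-hard to distinguish, for every fixed $\varepsilon>0$**

| Property | Resource | Suffices | Does not suffice | Exponent known to be optimal? |
|---|---|---|---|---|
| Partly observable | Node colors | $3$ | $n^{1-\varepsilon}$ | Yes |
| Partly observable | Node colors | $2$ | $n^{1/2-\varepsilon}$ | No |
| Partly *a posteriori* observable | Node colors | $2$ | $n^{1/3-\varepsilon}$ | No |
| Partly *a posteriori* observable | Node colors | $n^{\varepsilon}$ | $n^{1/2-\varepsilon}$ | No |
| Either | Node colors | $2$ | $\tau^{1-\varepsilon}$ | Yes |
| Either | Indicator colors on prescribed edges | $1$ | $n^{1-\varepsilon}$ | Yes |

Here $\tau$ is the size of a smallest set of nodes that meets every cycle.

Section 2 gives definitions and reviews earlier work. Section 3 records the upper bounds against which the results should be measured. Sections 4 and 5 state the lower bounds for node colors and for indicator nodes, and Section 6 lists what remains open. The reductions are in the Appendices.

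## 2 Background and Previous Work

### 2.1 Definitions: Partial Observability and Observability Numbers

Let $G=(V,E)$ be a directed graph with $n$ nodes, each having one color. A walk $(v_1,\dots,v_T)$ is *located at time $t$* if every walk with the same color sequence as $(v_1,\dots,v_t)$ ends at $v_t$. Following [1], [2], the colored graph is:

- *partly observable* if, for some $T$, every walk with $T$ nodes is located at some time;
- *partly a posteriori observable* if it has no *separated cycles*. These are two closed walks of equal length that have the same color, but are at different nodes, at every step.

The first property implies the second, and both can be tested in polynomial time [1], [2]. Write $\chi_{\rm po}(G)$ and $\chi_{\rm ap}(G)$ for the fewest node colors that achieve them. Thus $\chi_{\rm ap}(G)\le\chi_{\rm po}(G)\le n$.

We use two immediate consequences of the definition.

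**(O1)** If the colors of a segment of a walk determine the last node of that segment, then the walk is located there.

**(O2)** Suppose that for every edge $(u,v)$ of some closed walk, $u$ has another out-neighbor with the color of $v$. Then the graph is not partly observable. Indeed, the closed walk can be repeated indefinitely, and the last node of any prefix can be replaced by another node of the same color.

### 2.2 Indicator Nodes

Given a colored graph and a set $F\subseteq E$, a *placement* subdivides some edges of $F$ by new colored nodes, called indicator nodes. We allow several on one edge. The color sequence inserted in a subdivided edge is its *tag*. If each edge receives at most one indicator node, then the number of distinct tags is the number of indicator colors.

### 2.3 Known Complexity Results

Jungers and Blondel [2] proved NP-completeness for coloring nodes to obtain full observability, and for coloring edges to obtain partial observability. They left the other two combinations open, including node colors with partial observability. Chilenski et al. [1] adapted the second reduction to indicator nodes. Neither paper proves a growing hardness gap. Han, Suri and Yan [3] bound the number of edge colors needed for a related notion on lattices.

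Inapproximability within $n^{1-\varepsilon}$ is known for the chromatic number [5], [6]. It has been transferred to a sensor minimization problem for filters [4] and to the dichromatic number [7]. Such a ratio does not imply hardness when the optimum is a constant. For instance, digraphs of fixed dichromatic number $d$ can be efficiently colored with $dn^{1-1/d}$ colors [7].

Our only source of hardness is the following theorem. As usual, $\chi$ is the chromatic number and $\alpha$ is the independence number.

**Fact** (Feige and Kilian [5], Zuckerman [6]; stated in this form in [7, Theorem 2.5]). *For every fixed $\gamma\in(0,1/2)$, it is NP-hard to distinguish undirected $N$-vertex graphs $H$ with $\chi(H)\le N^\gamma$ from those with $\alpha(H)\le N^\gamma$.*

The reductions reuse several known devices. Binary names and synchronizing color patterns appear in [1] and [2], and pigeonhole arguments over parallel copies appear in [2]. We also use the standard encoding of a coloring as a choice of one representative from each of several clusters, which is the setting of selective graph coloring [9].

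## 3 What Can Be Achieved in Polynomial Time

A feedback vertex set is a set of nodes that meets every cycle. Let $\tau=\tau(G)$ be the minimum size of one.

**Proposition 1.**

*(a) Every graph satisfies $\chi_{\rm po}(G)\le\tau+1$. A partly observable coloring with $\tau^{1+o(1)}$ colors, as $\tau\to\infty$, can be found in polynomial time.*

*(b) If some placement in $F$ makes a colored graph partly a posteriori observable, then so does the following one, which uses at most $n$ new colors: insert in each $(u,v)\in F$ one node with a new color named $v$. The same holds for partial observability.*

*Proof.* (a) Give the nodes of a feedback vertex set private colors, and give all other nodes one further color. Every walk with $n+1$ nodes visits the set and is located there. A feedback vertex set of size $O(\tau\log\tau\log\log\tau)$ can be found in polynomial time [10].

(b) Under this placement, a walk that visits an indicator node is located at the next step. Separated cycles must therefore use only edges outside $F$. A walk that is never located must do the same, apart from its last step. The same holds for any walk with the colors of one of its proper prefixes, since these contain no new color. So any obstruction to either property lies in the graph with $F$ deleted, and is present under every placement. ∎

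## 4 Approximating the Observability Numbers Is NP-Hard

Throughout, $\varepsilon\in(0,1/3)$ is an arbitrary constant.

### 4.1 Three Colors

**Theorem 1.** *For strongly connected $n$-node graphs, it is NP-hard to distinguish $\chi_{\rm po}(G)\le3$ from $\chi_{\rm po}(G)>n^{1-\varepsilon}$.*

Partial observability can be tested efficiently. So, unless P = NP, no polynomial-time algorithm finds a partly observable coloring with at most $n^{1-\varepsilon}$ colors whenever one with three colors exists.

The proof is in Appendix B. Its idea is to represent the color of a vertex of $H$ by the *time* at which an agent is located. Each vertex becomes a directed ring with $k$ sectors, and the agent must be located somewhere on every ring. A proper $k$-coloring of $H$ assigns different sectors to adjacent vertices. Each ring can then announce its name in its own sector while its neighbors stay silent. This takes three colors however large $k$ is. Conversely, a coloring that locates the agent on every ring yields a proper coloring of $H$, at the cost of a factor equal to the ring length.

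### 4.2 Two Colors and *a Posteriori* Reconstruction

**Theorem 2.** *For strongly connected $n$-node graphs, each of the following is NP-hard:*

*(a) distinguishing $\chi_{\rm po}(G)\le2$ from $\chi_{\rm po}(G)>\max\{n^{1/2-\varepsilon},\tau(G)^{1-\varepsilon}\}$;*

*(b) distinguishing $\chi_{\rm ap}(G)\le2$ from $\chi_{\rm ap}(G)>\max\{n^{1/3-\varepsilon},\tau(G)^{1-\varepsilon}\}$.*

Unless P = NP, the algorithm of Proposition 1(a) therefore has the best possible exponent of $\tau$, even on graphs that need only two colors. It also follows that deciding $\chi_{\rm po}(G)\le q$, or $\chi_{\rm ap}(G)\le q$, is NP-complete for every fixed $q\ge2$. This settles the node-colored case left open in [2].

If the optimum is allowed to grow, the exponent in part (b) can be raised.

**Theorem 3.** *For strongly connected $n$-node graphs, it is NP-hard to distinguish $\chi_{\rm ap}(G)\le n^{\varepsilon/10}$ from $\chi_{\rm ap}(G)>n^{1/2-\varepsilon}$.*

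These theorems are proved in Appendices C and D.

### 4.3 Consequences for the Analogy With Chromatic Numbers

Chilenski et al. [1] consider the graph $A$ whose nodes are ordered pairs of distinct nodes of $G$, with edges taken coordinatewise. They select one pair from each cycle of $A$, and let these pairs be the edges of an undirected graph $B$ on $V$. A proper coloring of $B$ leaves no separated cycles.

The converse also holds. If a coloring leaves no separated cycles, then every cycle of $A$ contains a pair with different colors, and we can select that pair. Hence
$$\chi_{\rm ap}(G)=\min_B\chi(B).$$
By Theorem 2(b), it is NP-hard to tell whether some selection makes $B$ bipartite or every selection gives $\chi(B)>n^{1/3-\varepsilon}$.

The observability polynomials suggested in [1] exist for both properties, for the usual reason. Each property depends only on the partition into color classes. The number of valid $q$-colorings is therefore $\sum_j a_j\,q(q-1)\cdots(q-j+1)$, where $a_j$ counts the valid partitions with $j$ classes. For partial observability, Theorem 1 makes it NP-hard to tell whether this polynomial is positive at $3$ or vanishes at every positive integer up to $n^{1-\varepsilon}$.

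## 5 Indicator Node Placement Remains NP-Hard With Many Colors

The problem proved NP-complete in [1] asks whether indicator nodes in $F$ can remove all separated cycles. That paper sets aside two relaxations as trivial: unlimited indicator colors, and unlimited indicator nodes per edge. Both work by creating many different tags. The next theorem shows that the problem stays hard until the number of tags is almost linear.

**Theorem 4.** *Given a strongly connected two-colored graph with $n$ nodes and a set $F$ of its edges, it is NP-hard to distinguish the following cases:*

*(i) some placement with one indicator color, and at most one indicator node per edge, makes the graph partly observable;*

*(ii) every placement that makes the graph partly a posteriori observable has more than $n^{1-\varepsilon}$ distinct tags.*

The proof is in Appendix C. The indicator color in (i) can be any color, old or new.

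Thus the hardness result of [1] remains true with $n^{1-\varepsilon}$ indicator colors. It also remains true with up to $n^{1-\varepsilon}$ indicator nodes of one color on each edge. With $n$ new colors the problem is solvable in polynomial time, by Proposition 1(b). Theorem 4 also proves NP-completeness when the target is partial observability, one of the cases left open in [1].

## 6 Conclusions and Future Work

For partial observability, and for indicator nodes on prescribed edges, the obvious constructions use about $n$ colors. Unless P = NP, no efficient algorithm saves a fixed power of $n$, even when three node colors or one indicator color would do.

We have not determined the optimal exponent of $n$ in Theorems 2 and 3. In particular, it is open whether a graph with $\chi_{\rm ap}(G)=2$ can be efficiently colored with $n^{1-\delta}$ colors for some $\delta>0$. Our graphs have large degrees, and the arguments do not apply when the designer may color edges. They also give no bounds for the trackable, semi-unifilar or observable classes.

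## Appendix A: Common Setup

Put $\gamma=\varepsilon/10$. Let $H$ be an instance of the Fact with vertex set $[N]=\{1,\dots,N\}$, and put $k=\lceil N^\gamma\rceil$. We may assume that $N$ is large in terms of $\varepsilon$. There are two cases.

- In the *colorable case*, fix a proper coloring $f:[N]\to\{0,\dots,k-1\}$.
- In the *uncolorable case*, $\alpha(H)\le N^\gamma$, and so $\chi(H)\ge N^{1-\gamma}$.

Each graph below is built in polynomial time from $H$ and $k$ alone. It has $n=O(kN^d\log N)\le N^{d+2\gamma}$ nodes for some $d\in\{1,2,3\}$. In the uncolorable case we show that it needs at least $N^{1-3\gamma}$ colors or tags. This gives the stated exponents, because
$$n^{1/d-\varepsilon}\le N^{(d+2\gamma)(1/d-\varepsilon)}\le N^{1-8\gamma}<N^{1-3\gamma}.\tag{1}$$

For $v\in[N]$, define
$$U(v)=\{w>v: vw\in E(H)\},\qquad U[v]=U(v)\cup\{v\}.$$

**Lemma 1.** *Let $c_1,\dots,c_m$ be maps from $[N]$ to a set of size $q$, where $mq<\chi(H)$. Then there are a vertex $v$ and vertices $w_1,\dots,w_m\in U(v)$ with $c_i(w_i)=c_i(v)$ for every $i$.*

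*Proof.* Otherwise every $v$ has an index $i(v)$ such that $c_{i(v)}(v)\ne c_{i(v)}(w)$ for all $w\in U(v)$. Label $v$ by the pair $(i(v),c_{i(v)}(v))$. If $v<w$ are adjacent, then $w\in U(v)$, so their labels differ. This properly colors $H$ with at most $mq$ colors, a contradiction. ∎

## Appendix B: Proof of Theorem 1

*Step 1: Construction.* Put $r=\lceil\log_2(N+1)\rceil$ and $m=k(r+1)$. The graph $G_1$ has nodes $(v,i)$ for $v\in[N]$ and $i\in\mathbb Z_m$, with edges
$$(v,i)\to(w,i+1)\qquad\text{for all }w\in U[v].$$
Call $i$ the *level* of the node. The nodes with first coordinate $v$ form a cycle, the *ring* of $v$.

Add a path $P_0=(z_1,\dots,z_r)$, with edges $(v,0)\to z_1$ and $z_r\to(v,0)$ for every $v$. The resulting graph is strongly connected and has $mN+r$ nodes.

*Step 2: The colorable case.* For $v\in[N]$, let $P_v$ be the path formed by the nodes
$$\bigl(v,\ f(v)(r+1)+j\bigr),\qquad j=1,\dots,r.$$
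Color $P_0,P_1,\dots,P_N$ with distinct words from $\{1,2\}^r$. Give every other node color $0$. In particular, all nodes whose level is divisible by $r+1$ have color $0$.

We claim that the nodes of nonzero color induce exactly these $N+1$ disjoint paths. The outside neighbors of $P_0$ are at level $0$, so they have color $0$. Now suppose that an edge $(v,i)\to(w,i+1)$ has two nonzero ends. Neither level is divisible by $r+1$, so both lie between the same two consecutive multiples of $r+1$. Hence $f(v)=f(w)$. Since $w\in U[v]$ and $f$ is proper, $w=v$. This proves the claim.

A walk with $r$ nodes, all of nonzero color, must therefore be one of the paths in full, and its colors identify which one. By (O1), any walk that contains one of $P_0,\dots,P_N$ is located.

Take a walk with $2mN+2r$ nodes, and consider its middle $2mN$ nodes. If one of them lies on $P_0$, then the walk contains all of $P_0$. Otherwise their first coordinates are nondecreasing, so some $2m$ consecutive nodes lie on one ring, say that of $v$. These include $P_v$. Thus $\chi_{\rm po}(G_1)\le3$.

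*Step 3: The uncolorable case.* Let $c$ be a coloring with $q<\chi(H)/m$ colors. Apply Lemma 1 to the maps $c_i(x)=c(x,i)$. It gives a vertex $v$ such that, for every $i$, the node $(v,i-1)$ has distinct out-neighbors $(v,i)$ and $(w_i,i)$ of the same color. By (O2), applied to the ring of $v$, the coloring is not partly observable. Hence
$$\chi_{\rm po}(G_1)\ge\chi(H)/m\ge N^{1-3\gamma}.$$
Inequality (1) with $d=1$ completes the proof. ∎

## Appendix C: Proofs of Theorems 2 and 4

*Step 1: Corridors.* Put $s=\lceil\log_2(kN^2+1)\rceil$ and $\ell=2s+4$. A *corridor* is a set of nodes divided into layers $1,\dots,\ell$. Its internal edges go from one layer to the next. Edges from outside arrive only at layer $1$, and edges to the outside leave only from layer $\ell$. A *traversal* is a walk through its $\ell$ layers.

A corridor is *wide* if each layer has $N$ nodes and all edges between consecutive layers are present. The pigeonhole principle gives the following property.

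**(W)** Under any coloring with fewer than $N$ colors, a wide corridor has two node-disjoint traversals with the same color sequence.

Our graphs have at most $2^s$ corridors, which are pairwise disjoint. Give them distinct names $b_1\dots b_s\in\{0,1\}^s$. In the *standard coloring*, all nodes in layer $j$ of a corridor receive the $j$th symbol of its *codeword*
$$0\,1\,1\,0\ \ b_1\,0\ \ b_2\,0\ \cdots\ b_s\,0 .$$

**Lemma 2.** *Suppose that the corridors have the standard coloring, and that no two nodes of color $1$ outside the corridors are adjacent. Then a walk that spells the codeword of a corridor $C$ is a traversal of $C$.*

*Proof.* First and last layers have color $0$. So an edge with both ends of color $1$ must run from layer $2$ to layer $3$ of some corridor. The second node of the walk therefore lies in layer $2$ of a corridor $C'$, and the walk is a traversal of $C'$. Codewords are distinct, so $C'=C$. ∎

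*Step 2: Construction of three graphs.* Each of $G_2,G_3,G_4$ has a *port* $p(v,a)$ for every $v\in[N]$ and $a\in\mathbb Z_k$. In $G_2$ and $G_3$, a port is a node. In $G_4$, it is an edge with its own two endpoints, entered at the tail and left at the head.

Each graph has one *return corridor*, which is a single path. It is entered from every port $p(v,0)$, and it points to all of these ports.

Every other corridor has an *owner* $v$ and a *stage* $a$. Each node in its last layer points to all ports $p(x,a)$ with $x\in U[v]$. For each pair $(v,a)$, the corridors are as follows.

- $G_2$ has one wide corridor. The port $p(v,a-1)$ points to its whole first layer.
- $G_3$ has one wide corridor $C(v,w,a)$ for each $w\in U[v]$. The ports $p(v,a-1)$ and $p(w,a-1)$ point to its whole first layer.
- $G_4$ has one corridor consisting of two disjoint paths, called *tracks*. The first track is entered from $p(v,a-1)$. The second is entered from every $p(w,a-1)$ with $w\in U(v)$, and is omitted if $U(v)$ is empty.

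The graph $G_4$ is given with a coloring: its corridors have the standard coloring, and the endpoints of its ports have color $0$. Its set $F$ consists of the ports.

In each graph, the ports $p(v,a)$ with fixed $v$ lie on a common cycle. The return corridor joins these cycles, and every corridor node lies on a path between ports. So all three graphs are strongly connected. Every cycle passes through some $p(v,0)$, so $\tau\le N$. The numbers of nodes in $G_2,G_3,G_4$ are $O(k\ell N^2)$, $O(k\ell N^3)$ and $O(k\ell N)$, respectively.

*Step 3: Decisive junctions.* Assume the colorable case for Steps 3 and 4. A *junction* is a walk consisting of:

1. a traversal of a corridor with owner $v$ and stage $a$;
2. a port $p(x,a)$;
3. a traversal of a corridor with owner $v'$ and stage $a+1$.

Call it *decisive* if $v'<v$, or if $v'=v$ and $a=f(v)$.

**Lemma 3.** *In each of the three graphs, every sufficiently long walk contains a traversal of the return corridor or a decisive junction. This remains true in $G_4$ after any fixed placement.*

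*Proof.* A sufficiently long walk contains $kN+1$ consecutive traversals, separated by single ports. If none is of the return corridor, they form $kN$ consecutive junctions.

Suppose that none of these has $v'<v$. Then at most $N-1$ have $v'>v$. The others form at most $N$ runs, and the owner is constant within each run. Since $N(k-1)+(N-1)<kN$, some run contains $k$ junctions. Their stages cover $\mathbb Z_k$, so one of them has $a=f(v)$. ∎

*Step 4: The colorable case.* Use the standard coloring on the corridors. In $G_2$ and $G_3$, give $p(v,a)$ color $1$ if $a=f(v)$, and color $0$ otherwise. In $G_4$, insert one indicator node in each port $p(v,f(v))$, using any one color for all of them.

Lemma 2 applies in all three graphs. In particular, the colors of a traversal of the return corridor determine all of its nodes. By Lemma 3, it remains to examine a decisive junction.

**The graph $G_2$ is partly observable.** Here every junction has $v'=x\ge v$. A decisive one therefore has $x=v$ and $a=f(v)$, so it begins with the codeword of its first corridor followed by color $1$. Any walk with these colors ends at a port $p(y,f(v))$ with $y\in U[v]$ and $f(y)=f(v)$. This forces $y=v$, and (O1) applies.

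**The graph $G_3$ has no separated cycles.** Suppose that it has a pair, and repeat both until Lemma 3 applies to the first. They cannot traverse the return corridor, because they would coincide there. So the first contains a decisive junction. Let its first corridor have owner $v$ and stage $a$, and let its second corridor be $C(v',w',a+1)$.

By Lemma 2, the second cycle traverses the same two corridors at the same times. In between, the cycles occupy distinct ports $p(x,a)$ and $p(y,a)$ with $x,y\in U[v]$. Both ports enter $C(v',w',a+1)$. Hence $\{x,y\}=\{v',w'\}$ and $w'\in U(v')$.

In particular $v'\ge v$, so decisiveness gives $v'=v$ and $a=f(v)$. But then $p(v,a)$ has color $1$ and $p(w',a)$ has color $0$, a contradiction.

**The graph $G_4$ with this placement is partly observable.** Take any walk with the colors of a given decisive junction. By Lemma 2, it traverses the same two corridors at the same times. Only two or three nodes lie between these traversals, so it passes through exactly one port $p(y,a)$, with $y\in U[v]$. It ends on the first track of the second corridor if $y=v'$, and on the second track otherwise.

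If $v'<v$, then $y\ne v'$, so the track is determined. If $v'=v$ and $a=f(v)$, then $y=v$ exactly when the port carries an indicator node. That happens exactly when three nodes lie between the traversals, so the track is again determined. In both cases the last node is determined, and (O1) applies.

*Step 5: The uncolorable case for $G_2$ and $G_3$.* Take any coloring with $q<\chi(H)/k$ colors. Then $q<N$, so (W) applies. Lemma 1 gives a vertex $v$ and vertices $w_a\in U(v)$ such that $p(v,a)$ and $p(w_a,a)$ have the same color, for every $a\in\mathbb Z_k$.

In $G_2$, follow the closed walk through the ports $p(v,a)$, using one of the two traversals from (W) in each corridor. At each step into a corridor node, the other traversal supplies a second out-neighbor of the same color. At each step into $p(v,a)$, the port $p(w_a,a)$ does so. By (O2), the coloring is not partly observable.

In $G_3$, let one closed walk visit the ports $p(v,a)$ and another visit the ports $p(w_a,a)$. Between stages $a-1$ and $a$, send them along the two traversals of $C(v,w_{a-1},a)$ given by (W). These walks are separated cycles.

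Thus $\chi_{\rm po}(G_2)$ and $\chi_{\rm ap}(G_3)$ are both at least $\chi(H)/k\ge N^{1-3\gamma}$. This exceeds $\tau^{1-\varepsilon}$, since $\tau\le N$. Inequality (1), with $d=2$ and $d=3$, completes the proof of Theorem 2.

*Step 6: The uncolorable case for $G_4$.* Take a placement with $q$ distinct tags, where $k(q+1)<\chi(H)$. Let $c_a(x)$ be the tag of $p(x,a)$, or the empty word if that port is not subdivided. Lemma 1 gives $v$ and vertices $w_a\in U(v)$ with $c_a(w_a)=c_a(v)$ for every $a$.

Let one closed walk use the ports $p(v,a)$ and the first tracks of the corridors owned by $v$. Let another use the ports $p(w_a,a)$ and the second tracks of those corridors. The walks are node-disjoint and have the same color sequence, so they are separated cycles.

A successful placement therefore has at least $\chi(H)/k-1\ge N^{1-3\gamma}$ distinct tags. Inequality (1) with $d=1$ completes the proof of Theorem 4. ∎

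## Appendix D: Proof of Theorem 3

*Step 1: Construction.* The graph $G_5$ has wide corridors $R_1,\dots,R_N$ and $S_1,\dots,S_N$. It also has nodes $x_{j,v}$ and $y_{j,v}$ for all $j,v\in[N]$. Its remaining edges are:

- from the whole last layer of $R_j$ to every $x_{j,v}$;
- $x_{j,v}\to y_{j',v}$ whenever $j'\ne j$;
- $x_{j,w}\to y_{j,v}$ whenever $vw\in E(H)$;
- from every $y_{j,v}$ to the whole first layer of $S_v$;
- from the whole last layer of every $S_v$ to the whole first layer of every $R_j$.

This graph is strongly connected, and $N^2\le n=O(\ell N^2)$.

*Step 2: The colorable case.* Use the standard coloring on the corridors. Give $x_{j,v}$ color $f(v)+2$, and give every $y_{j,v}$ color $0$.

By Lemma 2, two separated cycles would simultaneously traverse some $R_j$ and, two nodes later, some $S_v$. On leaving $R_j$ they occupy nodes $x_{j,u}$ and $x_{j,u'}$ with $u\ne u'$ and $f(u)=f(u')$. Both continue to $S_v$, so each of $u,u'$ is either $v$ or a neighbor of $v$ in $H$. Since $f$ is proper, neither is $v$. Both cycles must then move to $y_{j,v}$, a contradiction. Hence $\chi_{\rm ap}(G_5)\le k+2\le N^{2\gamma}\le n^{\varepsilon/10}$.

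*Step 3: The uncolorable case.* Take a coloring with $q$ colors, where $q(\alpha(H)+1)<N$. Discard a pair $(j,v)$ if either of the following holds:

1. no neighbor $w$ of $v$ in $H$ has $x_{j,w}$ colored like $x_{j,v}$;
2. no $j'\ne j$ has $y_{j',v}$ colored like $y_{j,v}$.

For fixed $j$, the vertices $v$ that satisfy the first condition and share a color of $x_{j,v}$ form an independent set in $H$. So the first condition discards at most $Nq\,\alpha(H)$ pairs. For fixed $v$, at most $q$ indices $j$ satisfy the second condition, so it discards at most $Nq$ pairs.

Fewer than $N^2$ pairs are discarded. Choose a remaining pair $(j,v)$, with witnesses $w$ and $j'$. The edges
$$x_{j,v}\to y_{j',v}\qquad\text{and}\qquad x_{j,w}\to y_{j,v}$$
are node-disjoint and have the same color sequence. By (W), they extend through $S_v$ and $R_j$ to separated cycles. Therefore
$$\chi_{\rm ap}(G_5)\ge \frac{N}{\alpha(H)+1}\ge N^{1-3\gamma},$$
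and (1) with $d=2$ completes the proof. ∎
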